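\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A Sharp Approximation Threshold for Optimal Thresholding]{A Sharp Approximation Threshold for Optimal Thresholding with Small Restricted Isometry Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Look Ahead Thresholding is an inexpensive substitute for the rule that keeps at most $s$ entries of a vector so as to minimize the squared residual. We ask how good any efficient substitute can be. For noiseless measurements with $\|A\|_{op}\le1$ and $\delta_{2s}\le\delta\le1/8$, the answer is an explicit factor $\rho(\delta)=1+(1-2/\pi)\delta+O(\delta^2)$. Every smaller factor is NP-hard, and every larger one is achieved in randomized polynomial time. When the vector to be thresholded is itself $s$-sparse, we obtain the exact threshold for every $\delta<1$ as a variational formula.
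\end{abstract}

\maketitle

\section{Introduction}

Many compressed sensing algorithms repeatedly make a vector $z$ sparse by deleting some of its entries. Given measurements $y=Ax^*$ of an $s$-sparse signal, it is natural to keep the entries that make the cost $C(x)=\|y-Ax\|_2^2$ smallest. Zhao \cite{Zhao} calls this \emph{optimal thresholding}. Ashbrock \cite{Ash} considers the same rule, sets it aside as intractable, and minimizes a separable surrogate for $C$ instead. The result is Look Ahead Thresholding, whose convergence theory assumes $\|A\|_{op}=1$ and a restricted isometry constant below $1/4$.

Under these assumptions $C$ is close to a separable function, so the intractability of the general problem says little about them. How close to the optimal cost can a better surrogate, or any other efficient rule, come?

We define a constant $\rho(\delta)$ and prove the following for matrices with $\|A\|_{op}\le1$ and $\delta_{2s}\le\delta$, when at most $s$ entries may be kept.
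\begin{enumerate}
\item For every $\delta\in(0,1)$, it is NP-hard to approximate the optimal cost within any factor below $\rho(\delta)$. This holds already for $z=A^*y$, the first vector that the iteration in \cite{Ash} thresholds (Theorem \ref{hard}).
\item Every factor above $\rho(\delta)$ is achieved in randomized polynomial time if $z$ is $s$-sparse (Theorem \ref{sparse}), or if $z$ is arbitrary and $\delta\le1/8$ (Theorem \ref{dense}).
\item For $\delta\le1/3$ we have
\[
\rho(\delta)=\frac{1-\delta\alpha}{1-\delta},\qquad
\alpha=\frac2\pi-\frac3\pi\Big(1-\frac2\pi\Big)^2\delta^2+O(\delta^3),
\]
where $\alpha<2/\pi$ is determined by one scalar equation (Theorem \ref{formula}).
\end{enumerate}
For arbitrary $z$ and $1/8<\delta\le1/4$, our upper and lower bounds differ by a factor of at most $49/48$. If exactly $s$ entries must be kept, as in \cite{Ash,Zhao}, the first statement still holds. Under the Small Set Expansion Hypothesis it then improves to the trivial factor $1/(1-\delta)$ (Theorem \ref{exact}).

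Section \ref{background} states the problem, discusses earlier work and defines $\rho(\delta)$. Section \ref{lower} proves the lower bounds. Section \ref{evaluate} evaluates the constant, and Section \ref{upper} gives the matching rules.

\section{Background Information}\label{background}

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto the coordinates in $\Omega$, and $Z$ for a standard normal variable. When $\|A\|_{op}\le1$, the condition $\delta_{2s}\le\delta$ says that $\|Ax\|^2\ge(1-\delta)\|x\|^2$ for all $2s$-sparse $x$.

\subsection{Optimal Thresholding and Its Surrogates}

\begin{definition}
A \emph{$\delta$-instance} consists of an integer $s\le d$ and rational $A\in\R^{m\times d}$, $y\in\R^m$, $z\in\R^d$ such that $\|A\|_{op}\le1$, $\delta_{2s}(A)\le\delta$, and $y=Ax^*$ for some $s$-sparse $x^*$. Its value is
\[
\OPT=\min_{|\Omega|\le s}C(P_\Omega z).
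\]
A rule has \emph{factor $R$} if, with probability at least $2/3$, it returns a set with $|\Omega|\le s$ and $C(P_\Omega z)\le R\cdot\OPT$.
\end{definition}

Put $N=I-A^*A$. Then $N\succeq0$, and $\|P_TNP_T\|_{op}\le\delta$ for $|T|\le2s$. Consequently
\begin{equation}\label{restricted}
\|P_TNv\|^2\le\|P_TN^{1/2}\|_{op}^2\,\langle v,Nv\rangle\le\delta\langle v,Nv\rangle\qquad(v\in\R^d,\ |T|\le2s).
\end{equation}
If $e=x^*-x$, then for every $u\in\R^d$,
\begin{equation}\label{surrogate}
C(x)=\|e\|^2-\langle e,Ne\rangle\le\|e\|^2-2\langle e,Nu\rangle+\langle u,Nu\rangle .
\end{equation}
The right side is a separable surrogate. It is minimized by the thresholding of $z$ nearest to $x'-\frac12\nabla C(x')$, where $x'=x^*-u$. We say that this rule \emph{looks ahead from $x'$}.

The rule in \cite{Ash} looks ahead from $z$, with a step $\eta\ge0$ in place of $\frac12$. It keeps the $s$ largest scores $z_i^2-2\eta z_i\partial_iC(z)$, and it has no finite factor. To see this, take $s=1$, $x^*=(1,0,0)$ and $z=(1,M,0)$, and let the first two columns of $A$ have positive inner product. Then $\OPT=0$, but the first entry is deleted for large $M$.

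Looking ahead from $x^*$ has factor $1/(1-\delta)$, because $(1-\delta)\|e\|^2\le C(x)\le\|e\|^2$ for $s$-sparse $x$. This rule is efficient when $\delta<\sqrt2-1$, since linear programming then recovers $x^*$ \cite{Can}. So $1/(1-\delta)$ is the factor to beat.

Without conditions on $A$, optimal thresholding contains binary least squares, which is NP-hard \cite{Ver}. Zhao \cite{Zhao} uses a convex relaxation and proves recovery guarantees for the resulting iterations. The closest results on approximation concern maximizing a positive semidefinite form over $\{\pm1\}^n$. For that problem Nesterov \cite{Nes} achieves the ratio $2/\pi$, and Bri\"et, Regev and Saket \cite{BRS}, building on \cite{GRSW}, prove that doing better is NP-hard. Their reduction can be applied with $z=2x^*$, where it gives hardness up to
\begin{equation}\label{balanced}
\frac{1-2\delta/\pi}{1-\delta}.
\end{equation}
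We will see that \eqref{balanced} is not the threshold, however small $\delta$ is, because biased instances are harder. Austrin \cite{Aus} found a similar effect for Max 2-Sat under the Unique Games Conjecture.

\subsection{The Constant $\rho(\delta)$}

Let $\Phi$ be the standard normal distribution function. For $p\in[0,1]$ put
\[
\sigma(p)=\sqrt{p(1-p)},\qquad \gamma(p)=\Phi'(\Phi^{-1}(p)).
\]
Both functions are concave, symmetric about $1/2$, and zero at the endpoints. The number $\gamma(p)$ is the largest value of $\E[wZ]$ over $\{0,1\}$-valued variables $w$ of mean $p$, and a tail event attains it. In particular $\gamma\le\sigma$.

\begin{definition}\label{model}
A \emph{$\delta$-model} is a triple $\xi,\zeta,\nu\in\R^n$, for any $n$, with $\nu_i\ge0$ and $\|\nu\|^2\le\delta$. For $\psi\in\{\sigma,\gamma\}$ and $p\in[0,1]^n$ let
\[
L_i(p_i)=(1-p_i)\xi_i^2+p_i(\xi_i-\zeta_i)^2,\qquad
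B_\psi(p)=\sum_i\nu_i|\zeta_i|\psi(p_i),
\]
\[
J_\psi=\min_{p\in[0,1]^n}\Big\{\sum_iL_i(p_i)-B_\psi(p)^2\Big\}.
\]
We define $\rho(\delta)$ as the least constant such that $J_\gamma\le\rho(\delta)J_\sigma$ for all $\delta$-models.
\end{definition}

Since $L_i(p_i)\ge\zeta_i^2\sigma(p_i)^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
B_\gamma(p)^2\le B_\sigma(p)^2\le\delta\sum_iL_i(p_i).
\end{equation}
Hence $1\le\rho(\delta)\le1/(1-\delta)$. We will turn every model into a reduction, and every semidefinite solution for a sparse $z$ into a model. This pairing is in the spirit of Raghavendra's work on constraint satisfaction \cite{Rag}.

\section{Factors Below $\rho(\delta)$ Are NP-Hard}\label{lower}

\subsection{Technical Lemmas}

An instance of Smooth Label Cover consists of a regular graph on a vertex set $\mathcal V$ and a map $\pi_{f,v}:[\ell]\to[\ell']$ for each edge $f$ and each endpoint $v$ of $f$. A labeling $j:\mathcal V\to[\ell]$ satisfies $f=uv$ if $\pi_{f,u}(j(u))=\pi_{f,v}(j(v))$. We use the following result of \cite{GRSW}, as formulated in \cite{BRS}.

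\begin{theorem}\label{SLC}
For all $\epsilon_1,\epsilon_2>0$ there are constants $\ell,\ell'$, and a constant $D$ depending only on $\epsilon_1$, for which it is NP-hard to distinguish instances where some labeling satisfies every edge (YES) from instances where every labeling satisfies less than an $\epsilon_1$ fraction (NO). The instances have these properties:
\begin{enumerate}
\item every fiber of every $\pi_{f,v}$ has at most $D$ elements;
\item for each $v$ and $j\ne j'$, at most an $\epsilon_2$ fraction of the edges $f$ at $v$ have $\pi_{f,v}(j)=\pi_{f,v}(j')$;
\item every set of $c|\mathcal V|$ vertices spans at least a $c^2/2$ fraction of the edges.
\end{enumerate}
\end{theorem}

Let $\mathcal K$ be the space of all $b=(b_v)\in(\R^\ell)^{\mathcal V}$ such that
\[
\sum_{j\in\pi_{f,u}^{-1}(i)}b_u(j)=\sum_{j\in\pi_{f,v}^{-1}(i)}b_v(j)
\qquad\text{for all edges }f=uv\text{ and all }i\in[\ell'].
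\]
The next lemma is the decoding argument of \cite{GRSW,BRS}. We include its short proof.

\begin{lemma}\label{decode}
Given $\epsilon>0$, one can choose $\epsilon_1,\epsilon_2$ so that in a NO instance every $b\in\mathcal K$ has at most $\epsilon|\mathcal V|$ vertices with both $\|b_v\|\le1/\epsilon$ and $\|b_v\|_\infty\ge\epsilon$.
\end{lemma}

\begin{proof}
Take $\epsilon_1=\epsilon^{10}/64$, and suppose there are more such vertices. For each of them let
\[
\Lambda_v=\{j:|b_v(j)|\ge\epsilon/2\},\qquad \Lambda_v'=\{j:|b_v(j)|\ge\epsilon/(4D)\}.
\]
These sets have sizes at most $4\epsilon^{-4}$ and $16D^2\epsilon^{-4}$. If $\epsilon_2$ is small enough, then at least an $\epsilon^2/4$ fraction of all edges $f=uv$ join two such vertices and have $\pi_{f,u}$ injective on $\Lambda_u'$ and $\pi_{f,v}$ injective on $\Lambda_v'$.

On such an edge, the sum of $b_u$ over the fiber of its largest entry has magnitude at least $3\epsilon/4$. The matching fiber at $v$ has the same sum, so it meets $\Lambda_v$. Choosing labels uniformly from the sets $\Lambda_v$ therefore satisfies an expected fraction of at least $(\epsilon^2/4)(\epsilon^4/4)^2=\epsilon_1$ of the edges, a contradiction.
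\end{proof}

The second lemma moves a hard instance to the first step of the iteration.

\begin{lemma}\label{first}
Fix $\delta'<\delta$. Suppose we are given a $\delta$-instance with $A^*A\succeq(1-\delta')I$ and a rational $\epsilon>0$. In polynomial time one can construct a $\delta$-instance $(\tilde A,\tilde y,\tilde z,s+1)$ with one new coordinate and with $\tilde z=\tilde A^*\tilde y$, such that:
\begin{enumerate}
\item every thresholding that deletes the new coordinate costs at least $1/\epsilon$;
\item keeping the new coordinate and a set $\Omega$ costs $c^2C(P_\Omega z)$, up to an error of at most $\epsilon$, where $c>0$ depends only on $\delta$ and $\delta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $A$ by $cA$, where $c<1$ is rational and $c^2(1-\delta')\ge1-\delta$. Now $N$ is invertible. Put $u=N^{-1}(x^*-z)-x^*$, let $e_0$ be the new basis vector, and let $\Theta=ue_0^*-e_0u^*$. For a small rational $t>0$, the matrix
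\[
Q=(I+t\Theta/2)(I-t\Theta/2)^{-1}=I+t\Theta+O(t^2)
\]
is rational and orthogonal. Set $\tilde A=(1\oplus A)Q$, $\tilde x=t^{-1}e_0+x^*$ and $\tilde y=\tilde A\tilde x$. The spectrum of $\tilde A^*\tilde A$ lies in $[1-\delta,1]$. Since $Q\tilde x=\tilde x+u+O(t)$,
\[
\tilde z=\tilde x-Q^*(0\oplus N)Q\tilde x=t^{-1}e_0+z+O(t).
\]
Deleting the new coordinate costs at least $(1-\delta)t^{-2}$, and the other costs change by $O(t)$. The implied constants are polynomial in $\|x^*\|+\|z\|$, so a $t$ of polynomial bit length suffices.
\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{hard}
Fix $\delta\in(0,1)$ and $1\le R<\rho(\delta)$. It is NP-hard to approximate $\OPT$ within a factor $R$ on $\delta$-instances. This remains true when $m<d$, $\|A\|_{op}=1$, $z=A^*y$ and $z$ is $s$-sparse. It also remains true if $|\Omega|\le s$ is replaced by $|\Omega|=s$.
\end{theorem}

\begin{proof}
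Choose a $\delta$-model and a point $p$ such that
\[
J_\gamma>RJ'>0,\qquad\text{where }J'=\sum_iL_i(p_i)-B_\sigma(p)^2 .
\]
Necessarily $\nu\ne0$. Changing the signs of pairs $(\xi_i,\zeta_i)$, we may assume $\zeta_i\ge0$. After a small perturbation we may also assume that $\xi$ and $\zeta$ are rational, that the $p_i$ lie in $(0,1)$ and have a common denominator $H$, that $(\nu_i/\sigma(p_i))_i$ is a multiple of a rational vector, and that $\|\nu\|^2=1-\tau^2<\delta$ for a rational $\tau>0$. The function
\[
\chi_i(r)=\frac{\one\{r\le p_iH\}-p_i}{\sigma(p_i)},\qquad r\in[H],
\]
has mean $0$ and variance $1$. Implied constants below depend only on these fixed data.

Take an instance of Smooth Label Cover as in Lemma \ref{decode}. Our coordinates are the triples $(v,i,\omega)\in\mathcal V\times[n]\times[H]^\ell$, and $s$ is their number. We use the inner product that averages over $v$ and $\omega$ and sums over $i$. This rescales all costs equally. Define
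\[
(Ub)(v,i,\omega)=\nu_i\sum_{j=1}^{\ell}b_v(j)\chi_i(\omega_j),
\qquad\text{so that}\quad\|Ub\|^2=\|\nu\|^2\,\E_v\|b_v\|^2 .
\]
The orthogonal projection $P$ onto $U\mathcal K$ is rational and computable in polynomial time. Set
\[
A=I-(1-\tau)P,\qquad x^*(v,i,\omega)=\xi_i,\qquad z(v,i,\omega)=\zeta_i .
\]
Then $N=\|\nu\|^2P$ and $Nx^*=0$.

A thresholding is a pointwise product $x=zw$, where $w$ takes values in $\{0,1\}$. Put $q_{v,i}=\E_\omega w(v,i,\omega)$. Since $\|Px\|^2$ is the maximum of $2\langle x,F\rangle-\|F\|^2$ over $F\in U\mathcal K$, we have
\begin{equation}\label{cost}
C(x)=\E_v\sum_iL_i(q_{v,i})-\max_{b\in\mathcal K}\E_vY_v(b),
\end{equation}
where
\[
Y_v(b)=2\sum_i\nu_i\zeta_i\,\E_\omega\Big[w(v,i,\omega)\sum_jb_v(j)\chi_i(\omega_j)\Big]-\|b_v\|^2 .
\]

In a YES instance with satisfying labeling $j$, take $w(v,i,\omega)=\one\{\omega_{j(v)}\le p_iH\}$. Let $b_v$ be $B_\sigma(p)$ times the $j(v)$th basis vector. Then $b\in\mathcal K$, $q_v=p$ and $Y_v(b)=B_\sigma(p)^2$. Thus $\OPT\le J'$.

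In a NO instance, fix any $w$ and any $b\in\mathcal K$. By Cauchy--Schwarz,
\[
Y_v(b)\le2\|\zeta\|\,\|b_v\|-\|b_v\|^2\le\|\zeta\|^2 .
\]
For small $\epsilon$ this shows that $Y_v(b)\le0$ whenever $\|b_v\|>1/\epsilon$.

Suppose next that $\|b_v\|_\infty<\epsilon$. By the $L^1$ Berry--Esseen theorem \cite{Gol}, a sum of independent centered variables $X_j$ can be coupled to a normal variable of the same variance at expected distance at most $\sum\E|X_j|^3/\sum\E X_j^2$. For $X_j=b_v(j)\chi_i(\omega_j)$ this distance is $O(\epsilon)$. The extremal property of $\gamma$ now gives
\[
Y_v(b)\le2\|b_v\|B_\gamma(q_v)-\|b_v\|^2+O(\epsilon)\le B_\gamma(q_v)^2+O(\epsilon).
\]
By Lemma \ref{decode}, these two cases cover all but an $\epsilon$ fraction of the vertices. Hence \eqref{cost} gives $\OPT\ge J_\gamma-O(\epsilon)$, which exceeds $RJ'$ for small $\epsilon$.

It remains to arrange the extra properties. Lemma \ref{first} gives $z=A^*y$ and preserves the gap, with $s$ still equal to the number of coordinates. Now take a normalized Sylvester--Hadamard matrix of order $4^j\ge2s/\delta$ and delete its constant row. The resulting matrix has norm $1$ and $\delta_{2s}\le2s/4^j$. Take its direct sum with $A$, and extend $x^*$ and $z$ by zeros. Then $m<d$ and $\|A\|_{op}=1$. Since $z$ has at least $s$ zero entries, the two cardinality constraints give the same value.
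\end{proof}

\subsection{Keeping Exactly $s$ Entries}

If exactly $s$ entries must be kept, a dense $z$ can force harmful entries into the output. This allows a stronger bound under a stronger assumption. Let $W$ denote the normalized adjacency matrix of a regular graph on $d$ vertices. The Small Set Expansion Hypothesis \cite{RS} states that for every $\epsilon>0$ there is $c\in(0,1/2]$ such that, with $s=cd$, it is NP-hard to decide whether $\max_{|\Omega|=s}\langle\one_\Omega,W\one_\Omega\rangle$ is at least $(1-\epsilon)s$ or at most $\epsilon s$.

\begin{theorem}\label{exact}
Assume the Small Set Expansion Hypothesis. For $\delta\in(0,1)$ and $1\le R<1/(1-\delta)$, it is NP-hard to approximate $\min_{|\Omega|=s}C(P_\Omega z)$ within a factor $R$ on $\delta$-instances with $z=A^*y$.
\end{theorem}

\begin{proof}
Choose a rational $\tau>0$ with $1-\delta<\tau^2<1/R$. Let $A=I-(1-\tau)W^2$, $x^*=0$ and $z=\one$. Then $(1-\tau^2)W^2\preceq N\preceq2W^2$. In the first case of the hypothesis, some $\Omega$ has $\|W\one_\Omega\|^2\ge(1-\epsilon)^2s$, and its cost is at most $(\tau^2+2\epsilon)s$.

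In the second case, choosing a random half shows that $\langle\one_T,W\one_T\rangle\le6\epsilon s$ whenever $|T|=2s\ge4$. If $|\Omega|=s$, then $W\one_\Omega$ is a convex combination of indicators of $s$-element sets. Thus $\|W\one_\Omega\|^2\le6\epsilon s$, and every cost is at least $(1-12\epsilon)s$. Take $\epsilon$ small and apply Lemma \ref{first}.
\end{proof}

\section{The Constant Is Explicit for $\delta\le1/3$}\label{evaluate}

For $t>0$ define
\[
\varphi(t)=\sqrt{2/\pi}\,e^{-t^2/2},\qquad \theta(t)=\int_0^t\varphi,\qquad h=t\varphi,\qquad\alpha=\varphi^2+h\theta .
\]

\begin{lemma}\label{root}
For $0<\delta\le1/3$, the equation
\begin{equation}\label{equation}
\theta/h=1+\delta(1-\alpha)
\end{equation}
has exactly one root $t\in(0,0.6)$. At this root, $0.62<\alpha<2/\pi$ and $\varphi>2t(1-\theta)$.
\end{lemma}

\begin{proof}
We have $\theta/h=1+t^2/3+t^4/15+\cdots$, a series with positive coefficients. Also $\theta-h=\int_0^tr^2\varphi(r)\,dr$ lies in $(0,t^2\theta)$. Therefore $\alpha'=\varphi\cdot(\theta-h-t^2\theta)$ lies in $(-t^2,0)$, and $\alpha$ decreases from $2/\pi$.

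The left side of \eqref{equation} minus the right side is negative near $0$ and has derivative at least $2t/3-\delta t^2>0$ on $(0,0.6]$. At $t=0.6$ we have $\varphi=0.6664\ldots$ and $\theta=0.4514\ldots$, so $\theta/h>1.128$ and $\alpha>0.62$. The difference is therefore positive there. Finally, $t(1-\theta)/\varphi=\int_0^\infty e^{-r-r^2/(2t^2)}dr$ increases with $t$ and is below $0.495$ at $t=0.6$.
\end{proof}

From now on $\varphi,\theta,h,\alpha$ without an argument denote the values at this root. Set
\[
\rho=\frac{1-\delta\alpha}{1-\delta},\qquad
\kappa=\rho-\alpha=\frac{1-\alpha}{1-\delta},\qquad
k=\rho-1=\delta\kappa,
\]
\[
a=\frac{\varphi}{\sqrt{1-h^2}},\qquad
\lambda=\frac{\rho-a^2}{\delta}.
\]
Equation \eqref{equation} and the identity $\varphi^2=\alpha-h\theta$ give
\begin{equation}\label{identities}
\theta=(\rho-\delta k)h,\qquad\delta\lambda(1-h^2)=\kappa(1-\delta^2h^2).
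\end{equation}
In particular $\lambda\ge\kappa/\delta>k$.

The following inequality is the main step. Its proof ends with a classical sign-change argument \cite{KN}.

\begin{lemma}\label{key}
For all $x\in\R$,
\[
\rho\sqrt{x^2+1}\le\E|x+aZ|+\sqrt{k^2x^2+k\lambda}.
\]
\end{lemma}

\begin{proof}
Let $F(x)$ be the right side minus the left side, and put $x_0=h/\sqrt{1-h^2}=at$. By \eqref{identities}, the three terms at $x_0$, multiplied by $\sqrt{1-h^2}$, equal $\rho$, $\alpha$ and $\kappa$. Their derivatives at $x_0$ equal $\rho h$, $\theta$ and $\delta kh$. Thus $F(x_0)=F'(x_0)=0$.

Put $r_2=1/(2a^2)$. We have
\[
\sqrt c=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-cr}}{r^{3/2}}\,dr,\qquad
\E|x+aZ|=|x|+\frac1{2\sqrt\pi}\int_{r_2}^\infty\frac{e^{-x^2r}}{r^{3/2}}\,dr .
\]
The second formula holds because both sides tend to $|x|$ as $a\to0$ and have derivative $\varphi(x/a)$ in $a$. Since $\rho=1+k$, it follows that
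\[
F(x)=\frac1{2\sqrt\pi}\int_0^\infty e^{-x^2r}\,\frac{G(r)}{r^{3/2}}\,dr,\qquad
G(r)=\rho e^{-r}-ke^{-\lambda r/k}-\one\{r<r_2\}.
\]
For $r>r_2$ we have $G>0$, because $\lambda>k$. For $r<r_2$, $G$ is a concave function of $e^{-r}$ that vanishes at $r=0$. So there is $r_1\in[0,r_2]$ such that $G\le0$ on $(r_1,r_2)$ and $G\ge0$ elsewhere.

Because $F(x_0)=F'(x_0)=0$ and $x_0>0$, the signed measure $e^{-x_0^2r}G(r)r^{-3/2}dr$ annihilates affine functions of $r$. In particular $r_1<r_2$. The integral of the convex function $e^{(x_0^2-x^2)r}$ against this measure is $2\sqrt\pi F(x)$. Subtracting the secant line through $r_1$ and $r_2$ leaves the integral unchanged and makes the integrand nonnegative.
\end{proof}

\begin{lemma}\label{split}
For every $p\in[0,1]$ there are $q,q'\in[0,1]$ with
\begin{equation}\label{splitting}
\rho p=q+kq',\qquad\rho\,\sigma(p)\le a\gamma(q)+\sqrt{k\lambda}\,\sigma(q').
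\end{equation}
For any such pair, any $\varsigma\ge0$, any $\zeta\in\R$, and any affine $L$ with $L\ge\zeta^2\sigma^2$ on $[0,1]$,
\begin{equation}\label{local}
L(q)-2a\varsigma|\zeta|\gamma(q)\le\rho\big(L(p)-2\varsigma|\zeta|\sigma(p)\big)+\lambda\varsigma^2 .
\end{equation}
If \eqref{splitting} holds without its $\gamma$ term, so does \eqref{local}.
\end{lemma}

\begin{proof}
The compact convex sets
\[
\{(2q-1,r):|r|\le2a\gamma(q)\},\qquad\{(k(2q'-1),r):|r|\le2\sqrt{k\lambda}\,\sigma(q')\}
\]
have support functions $\E|x_1+ax_2Z|$ and $\sqrt{k^2x_1^2+k\lambda x_2^2}$. By Lemma \ref{key} and homogeneity, their Minkowski sum contains the disc of radius $\rho$. Decomposing the point $\rho\cdot(2p-1,2\sigma(p))$ gives \eqref{splitting}.

Since $L$ is affine, $\rho L(p)=L(q)+kL(q')$. Moreover
\[
kL(q')+\lambda\varsigma^2\ge2\varsigma|\zeta|\sqrt{k\lambda}\,\sigma(q').
\]
Combining these with \eqref{splitting} proves the remaining claims.
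\end{proof}

\begin{theorem}\label{formula}
For $0<\delta\le1/3$ we have $\rho(\delta)=(1-\delta\alpha)/(1-\delta)$, where $\alpha$ is evaluated at the root in Lemma \ref{root}. This is strictly larger than \eqref{balanced}.
\end{theorem}

\begin{proof}
Take any $\delta$-model, let $p$ attain $J_\sigma$, and put $b=B_\sigma(p)$. Apply \eqref{local} to each coordinate with $\varsigma=b\nu_i$, and sum. This gives
\[
\sum_iL_i(q_i)-2abB_\gamma(q)\le\rho(J_\sigma-b^2)+\lambda\delta b^2=\rho J_\sigma-a^2b^2 .
\]
Since $B_\gamma(q)^2\ge2abB_\gamma(q)-a^2b^2$, we obtain $J_\gamma\le\rho J_\sigma$.

For the reverse bound take $n=1$, $\xi=1+\delta h$, $\zeta=2$ and $\nu=\sqrt\delta$. Substituting $\beta=2p-1$, we find
\[
J_\sigma=1+\delta^2h^2-\delta\max_{|\beta|\le1}(1-\beta^2+2h\beta)=(1-\delta)(1-\delta h^2).
\]
Substituting $p=\Phi(r)$, we find
\[
J_\gamma=1+\delta^2h^2-\delta\max_{r\in[-\infty,\infty]}\big(\varphi(r)^2+2h\theta(r)\big).
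\]
The function being maximized has derivative $2\varphi(r)(h-r\varphi(r))$. This is positive for $r<t$, then negative, then positive again. So the maximum is at $t$ or at $\infty$, and the inequality $\varphi>2t(1-\theta)$ says that it is at $t$. By \eqref{equation},
\[
J_\gamma=1+\delta^2h^2-\delta(\alpha+h\theta)=(1-\delta\alpha)(1-\delta h^2)=\rho J_\sigma .
\]
The last assertion follows from $\alpha<2/\pi$.
\end{proof}

The expansion in the introduction follows from $t^2=3(1-2/\pi)\delta+O(\delta^2)$ and $\alpha=\frac2\pi(1-t^4/6)+O(t^6)$. Numerically, $\rho(1/8)\approx1.052$ and $\rho(1/4)\approx1.123$. The corresponding values of $1/(1-\delta)$ are $1.143$ and $1.333$.

\section{Matching Thresholding Rules}\label{upper}

Describe a thresholding by the indicator $w\in\{0,1\}^d$ of the kept set, so that $e_i=x_i^*-z_iw_i$. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $w$ of bounded degree, modulo $w_i^2=w_i$, that has $\pE1=1$ and is nonnegative on squares of affine functions. Optimizing over these functionals is a semidefinite program. As is customary, we treat such programs and Gaussian samples as exact, and absorb numerical errors in $\epsilon$.

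Given $\pE$, let $\bar e$ and $\Sigma\succeq0$ be the mean and covariance of $e$. Write
\[
\bar r=N\bar e,\qquad X=\langle\bar e,N\bar e\rangle,\qquad\Gamma=\operatorname{tr}(N\Sigma),\qquad V=\pE C=\pE\|e\|^2-X-\Gamma .
\]
It suffices to bound expected costs. By Markov's inequality, the best of $O(1/\epsilon)$ independent trials is within a factor $1+\epsilon$ of the expectation with probability at least $2/3$.

\subsection{Sparse Vectors}

For a sparse $z$, an optimal rule looks ahead from a suitable Gaussian point.

\begin{theorem}\label{sparse}
For fixed $\delta\in(0,1)$ and $\epsilon>0$, some randomized polynomial-time rule has factor $\rho(\delta)+\epsilon$ on $\delta$-instances with $s$-sparse $z$. Here $y$ may even be arbitrary.
\end{theorem}

\begin{proof}
Restrict $A$ to the support of $z$, and replace $y$ by its projection onto the range of the restricted matrix. This subtracts a nonnegative constant from every cost, so it suffices to treat the new problem. In it $x^*$ is computable, $0\preceq N\preceq\delta I$, and every $w$ is feasible. Choose $\pE$ of degree two to minimize $V$, so that $V\le\OPT$.

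Let $g$ be a centered Gaussian vector with covariance $\Sigma/\Gamma$, taking $g=0$ if $\Gamma=0$. Let $\nu_i$ be the standard deviation of $(Ng)_i$. Then $\|\nu\|^2\le\delta\,\E\langle g,Ng\rangle\le\delta$, so $\nu$, $\xi=x^*-\bar r$ and $\zeta=z$ form a $\delta$-model.

Put $p=\pE w$. If $\Gamma>0$, then $1=\sum_i\E[g_i(Ng)_i]\le B_\sigma(p)/\sqrt\Gamma$. So in all cases $\Gamma\le B_\sigma(p)^2$. With $K=X-\|\bar r\|^2\ge0$, we obtain
\[
V=K+\sum_iL_i(p_i)-\Gamma\ge K+J_\sigma .
\]

For $b\ge0$, let $\hat x$ minimize the surrogate \eqref{surrogate} with $u=\bar e+bg$. Let $q$ attain $J_\gamma$. Compare $\hat x$ with the thresholding that keeps coordinate $i$ when $-z_i(Ng)_i$ lies in its upper tail of probability $q_i$. If that variable vanishes identically, use an independent coin. The comparison gives
\[
\E C(\hat x)\le K+\sum_iL_i(q_i)-2bB_\gamma(q)+b^2=K+J_\gamma+(b-B_\gamma(q))^2 .
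\]
Here $K+J_\gamma\le\rho(\delta)V$. By \eqref{small}, $B_\gamma(q)\le\sqrt V/(1-\delta)$. Trying all $b$ in a grid of mesh $\sqrt{\epsilon V}$ up to this bound yields expected cost at most $(\rho(\delta)+\epsilon)\OPT$.
\end{proof}

This problem is the same as least squares with two allowed values for each unknown. The matrices in Theorem \ref{hard}, before padding, satisfy $A^*A\succeq(1-\delta)I$. So $\rho(\delta)$ is also the exact approximation threshold for two-valued least squares when $A^*A$ has condition number at most $1/(1-\delta)$.

\begin{corollary}\label{near}
For fixed $\delta\le1/3$ and $\epsilon>0$, some randomized polynomial-time rule has factor $\big(1+\frac{\delta^2}{4(1-\delta)}\big)\rho(\delta)+\epsilon$ on all $\delta$-instances.
\end{corollary}

\begin{proof}
Recover $x^*$, let $S$ be its support, and apply Theorem \ref{sparse} to $P_Sz$. Split the optimal error for $z$ as $e=e'+e''$, where $e'=P_Se$. Wielandt's inequality on the support of $e$ gives $|\langle Ae',Ae''\rangle|\le\frac{\delta}{2-\delta}\|Ae'\|\|Ae''\|$. Hence $\|Ae'\|^2\le\frac{(2-\delta)^2}{4(1-\delta)}\OPT$, and $e'$ is the error of a thresholding of $P_Sz$.
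\end{proof}

\subsection{Arbitrary Vectors}

To remove the extra factor we will also keep entries outside the support of $x^*$. There is room for them only if the rounding deletes enough entries inside it. We therefore strengthen Lemma \ref{split}, and will apply it to deletion probabilities. The constants are those of Section \ref{evaluate}.

\begin{lemma}\label{room}
Let $\delta\le1/8$ and $p_0=\delta/20$. Then $\kappa\lambda\ge\rho^2$. Moreover, for every $p$ the pair in \eqref{splitting} can be chosen so that $q\ge\alpha p$, and so that the $\gamma$ term is not needed when $p\notin(p_0,1-p_0)$.
\end{lemma}

\begin{proof}
We have $\kappa/\rho\ge1-\alpha>0.363$, and so
\begin{equation}\label{margin}
\kappa\lambda\ge\kappa^2/\delta>\tfrac{20}{19}\rho^2 .
\end{equation}
Equation \eqref{equation} gives $t^2\le3\delta(1-\alpha)<0.15$. Therefore $a^{-2}=\frac\pi2e^{t^2}-t^2<1.68$, and $2a\alpha>0.95$.

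For $p\le\delta/2$ take $q=\alpha p$ and $q'=p/\delta$, so that $q+kq'=\rho p$. Since $q<0.05$ and $\gamma(0.05)>0.1$, concavity gives $\gamma(q)\ge2q$. With $r=\sqrt{p/\delta}$, the inequality in \eqref{splitting} thus follows from
\begin{equation}\label{endpoint}
\rho\le\kappa\delta^{-1/2}\sqrt{1-r^2}+0.95\sqrt\delta\,r\qquad(0\le r\le1/\sqrt2).
\end{equation}
By \eqref{margin}, the first term alone suffices when $p\le p_0$. The right side is concave in $r$, so it remains to check $r=1/\sqrt2$. Multiply by $\sqrt{2\delta}\le1/2$ and use $\rho=1+\delta\kappa$. The claim then follows from
\[
\kappa(1-\delta/2)+0.95\delta\ge0.363+1.13\delta\ge\tfrac14+2\delta\ge\sqrt{2\delta}.
\]

For $p\ge1-p_0$, reflect this choice by taking $1-q=\alpha(1-p)$ and $1-q'=(1-p)/\delta$. Then $q\ge p$.

For $\delta/2<p<1-p_0$, take the pair from Lemma \ref{split}. If $q<\alpha p$, then $1\ge q'>p/\delta>1/2$. In that case, replacing the pair by $(\alpha p,p/\delta)$ increases both $\gamma(q)$ and $\sigma(q')$.
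\end{proof}

The number of deletions must also concentrate. For this we use the conditioning technique of Barak, Raghavendra and Steurer \cite{BaRS} and of Raghavendra and Tan \cite{RT}.

\begin{theorem}\label{dense}
For fixed $0<\delta\le1/8$ and $\epsilon>0$, some randomized polynomial-time rule has factor $\rho(\delta)+\epsilon$ on all $\delta$-instances.
\end{theorem}

\begin{proof}
We may assume $\epsilon$ is small, and it suffices to reach $\rho+O(\epsilon)$. Recover $x^*$, and fix a set $S$ of size $s$ containing its support. Looking ahead from $x^*$ gives a cost $V_0\in[\OPT,2\OPT]$, and we are done if $V_0=0$.

We try each value of the number $n$ of coordinates of $S$ that an optimal solution deletes, and analyze the correct one. If $n$ is below a constant $n_0\ge1/\epsilon$, chosen later, exhaustive search takes polynomial time. So assume $n\ge n_0$.

\emph{The relaxation.} Put $T_i=1$ for $i\in S$ and $T_i=w_i$ otherwise. The optimal $w$ satisfies
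\[
\sum_{i\in S}(1-w_i)=n,\qquad\sum_{i\notin S}w_i\le n,\qquad\langle e,Ne\rangle\le\delta\|e\|^2 .
\]
By \eqref{restricted} it also satisfies
\begin{equation}\label{LMI}
\delta\langle v,Nv\rangle-\sum_iT_i(Nv)_i^2\ge0\qquad\text{for all }v=ce+u,\quad c\in\R,\ u\in\R^d .
\end{equation}
Consider pseudo-expectations of degree $l+3$ that are nonnegative on products of literals $w_i$, $1-w_i$. Require that the constraints above, and the nonnegativity of affine squares, hold under $\pE$ after multiplication by any product of at most $l$ literals. The left side of \eqref{LMI} is a quadratic form in $(c,u)$, so these conditions form a bounded semidefinite program of size $d^{O(l)}$. Minimizing gives $V\le\OPT$. Conditioning on the value of one variable preserves the conditions with $l-1$ in place of $l$.

\emph{Conditioning.} For $i\in S$ write $p_i=\pE(1-w_i)$, and let $M=\{i\in S:p_0<p_i<1-p_0\}$. Fix a small $\epsilon'>0$. The quantity
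\[
V+\frac{\epsilon V_0}{n}\sum_{i\in S}\Var(w_i)
\]
is nonnegative and starts at no more than $\OPT+\epsilon V_0$. Conditioning on $w_j$ preserves $V$ on average and lowers $\Var(w_i)$ on average by $\Cov(w_i,w_j)^2/\Var(w_j)$. So if some $j\in M$ violates
\begin{equation}\label{decorrelated}
\sum_{i\in S}\Cov(w_i,w_j)^2\le\epsilon'n,
\end{equation}
then one of the two conditionings lowers this quantity by at least $\epsilon\epsilon'V_0$. We pass to it and recompute $p$ and $M$. Taking $l>1+2/(\epsilon\epsilon')$, we stop with at least one level left, with \eqref{decorrelated} valid for all $j\in M$, and with $V\le(1+2\epsilon)\OPT$. All notation now refers to this final $\pE$.

\emph{A lower bound for $V$.} Put $\tilde r=N(e-\bar e)$. By Lemma \ref{room}, the form
\[
\mathcal Q(x_1,x_2)=\kappa x_1^2+2\rho x_1x_2+\lambda x_2^2
\]
is positive semidefinite. Applying $\pE$ to \eqref{LMI}, with $v$ ranging over linear combinations of $\bar e$ and $e-\bar e$, gives a second positive semidefinite form in two variables. The trace of the product of their matrices is nonnegative, that is,
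\[
kX+(\rho-a^2)\Gamma\ge\sum_i\pE\big[T_i\,\mathcal Q(\bar r_i,\tilde r_i)\big].
\]
Since $V=X+\Gamma+\sum_i\pE[e_i^2-2e_i(\bar r_i+\tilde r_i)]$, we obtain
\begin{equation}\label{master}
\rho V\ge X+a^2\Gamma+\sum_i\pE\Big[\rho\big(e_i^2-2e_i(\bar r_i+\tilde r_i)\big)+T_i\,\mathcal Q(\bar r_i,\tilde r_i)\Big].
\end{equation}

For $i\notin S$, put $c_i=-z_i^2-2z_i\bar r_i$. Because $e_i=-z_iw_i$ and $\rho=\alpha+\kappa$, the $i$th summand equals
\[
\pE\big[w_i\big(\mathcal Q(z_i+\bar r_i,\tilde r_i)-\alpha c_i\big)\big]\ge-\alpha c_i\,\pE w_i .
\]
Let $G\ge0$ be the largest sum of at most $n$ of the $c_i$. These summands total at least $-\alpha G$. Also $c_i\le\bar r_i^2$, so \eqref{restricted} gives $G\le\delta X$. The constraint $\langle e,Ne\rangle\le\delta\|e\|^2$ gives $X\le\delta V/(1-\delta)$, and hence $G\le V$.

For $i\in S$, let $L_i(p)$ now denote the mean of $(e_i-\bar r_i)^2$ when coordinate $i$ is deleted with probability $p$. This function is affine and at least $z_i^2\sigma^2$. Define $\varsigma_i\ge0$ by $|\Cov(w_i,\tilde r_i)|=\varsigma_i\sigma(p_i)$, with $\varsigma_i=0$ if $\sigma(p_i)=0$. Then $\varsigma_i^2\le\pE\tilde r_i^2$, so the $i$th summand is at least
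\[
\rho\big(L_i(p_i)-2\varsigma_i|z_i|\sigma(p_i)\big)+\lambda\varsigma_i^2-\alpha\bar r_i^2 .
\]
Choose $q_i$ by Lemma \ref{room}. By \eqref{local} and $\alpha\le1$, inequality \eqref{master} yields
\begin{equation}\label{target}
\rho V\ge X+a^2\Gamma+\sum_{i\in S}\big(L_i(q_i)-\bar r_i^2\big)-2a\sum_{i\in M}\varsigma_i|z_i|\gamma(q_i)-\alpha G .
\end{equation}

\emph{Rounding.} Draw a centered Gaussian vector $g'$ with the covariance of $w$. Put $g_i=-z_ig_i'$, so that $g$ has covariance $\Sigma$. Form $\hat x$, with error $\hat e$, as follows.
\begin{itemize}
\item Delete $i\in M$ when $g_i'$ lies in a tail of probability $q_i$. Since $\E[(Ng)_i\mid g_i']=\pm\varsigma_ig_i'/\sigma(p_i)$, we can choose the tail so that $\E[\hat e_i(Ng)_i]=\varsigma_i|z_i|\gamma(q_i)$.
\item Delete each $i\in S\setminus M$ independently with probability $q_i$.
\item Outside $S$, keep a fixed set of at most $(\alpha-\epsilon)n$ indices with the largest possible sum of $c_i$. This sum is at least $(\alpha-2\epsilon)G$, because $n\ge1/\epsilon$.
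\end{itemize}
Take expectations in \eqref{surrogate} with $u=\bar e+ag$, and compare with \eqref{target}. This gives
\[
\E C(\hat x)\le\rho V+2\epsilon G\le(\rho+2\epsilon)V .
\]

\emph{Feasibility.} Let $\hat n$ be the number of deletions in $S$. Then $\alpha n\le\E\hat n\le\rho n$. By the Hermite expansion, the covariance of two Gaussian tail indicators is at most the absolute correlation of the underlying Gaussians. Using $|M|\le n/p_0$ and \eqref{decorrelated}, we get
\[
\Var(\hat n)\le\sigma(p_0)^{-2}|M|^{3/2}\sqrt{\epsilon'n}+\rho n\le\epsilon^3n^2,
\]
provided $\epsilon'$ is small and $n_0$ is large in terms of $\delta$ and $\epsilon$. By Chebyshev's inequality, $\hat n\ge(\alpha-\epsilon)n$ with probability at least $1-\epsilon$. On this event at most $s$ entries are kept. Since $C\ge0$, conditioning on the event increases the expected cost by a factor of at most $1/(1-\epsilon)$.
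\end{proof}

\section{Conclusions}

Replacing the residual by a surrogate has an unavoidable price. For $\delta\le1/8$ and at most $s$ kept entries, that price is exactly $\rho(\delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The relative excess cost is linear in $\delta$, and an efficient rule can reduce its trivial bound $\delta/(1-\delta)$ by about $64$ percent. These statements concern one thresholding step. They do not obstruct recovery of $x^*$, which is easy in this range, and the rules of Section \ref{upper} serve to prove sharpness rather than to be run in practice.

For arbitrary $z$ and $\delta>1/8$ we have not determined the exact threshold, although Theorem \ref{hard} and Corollary \ref{near} confine it to a short interval when $\delta\le1/3$. We also have no explicit expression for $\rho(\delta)$ beyond $1/3$.

\begin{thebibliography}{99}

\bibitem{Ash} J. Ashbrock, \emph{An alternative thresholding rule for compressed sensing}, arXiv:2010.07271 (2020).

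\bibitem{Aus} P. Austrin, \emph{Balanced Max 2-Sat might not be the hardest}, Proc. STOC, 2007.

\bibitem{BaRS} B. Barak, P. Raghavendra and D. Steurer, \emph{Rounding semidefinite programming hierarchies via global correlation}, Proc. FOCS, 2011.

\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket, \emph{Tight hardness of the non-commutative Grothendieck problem}, Theory of Computing \textbf{13} (2017).

\bibitem{Can} E. Cand\`es, \emph{The restricted isometry property and its implications for compressed sensing}, C. R. Math. Acad. Sci. Paris \textbf{346} (2008).

\bibitem{Gol} L. Goldstein, \emph{Bounds on the constant in the mean central limit theorem}, Ann. Probab. \textbf{38} (2010).

\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, \emph{Bypassing UGC from some optimal geometric inapproximability results}, ACM Trans. Algorithms \textbf{12} (2016).

\bibitem{KN} S. Karlin and A. Novikoff, \emph{Generalized convex inequalities}, Pacific J. Math. \textbf{13} (1963).

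\bibitem{Nes} Yu. Nesterov, \emph{Semidefinite relaxation and nonconvex quadratic optimization}, Optim. Methods Softw. \textbf{9} (1998).

\bibitem{Rag} P. Raghavendra, \emph{Optimal algorithms and inapproximability results for every CSP?}, Proc. STOC, 2008.

\bibitem{RS} P. Raghavendra and D. Steurer, \emph{Graph expansion and the Unique Games Conjecture}, Proc. STOC, 2010.

\bibitem{RT} P. Raghavendra and N. Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, Proc. SODA, 2012.

\bibitem{Ver} S. Verd\'u, \emph{Computational complexity of optimum multiuser detection}, Algorithmica \textbf{4} (1989).

\bibitem{Zhao} Y.-B. Zhao, \emph{Optimal $k$-thresholding algorithms for sparse optimization problems}, SIAM J. Optim. \textbf{30} (2020).

\end{thebibliography}

\end{document}
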